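# Exponential mixing of constrained random dynamical systems via shifts of the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Mertz, Nersesyan, and Rissel. It states that a random dynamical system on a manifold, possibly with boundary, is exponentially mixing in total variation if it has a Lyapunov function, is approximately controllable to an interior point, is locally smooth and solidly controllable from that point, and is driven by decomposable noise. An average over shifts of the noise replaces the measure transformation theorem, and neither couplings nor hitting times are used. As an application, the mixing results of these authors for dissipative elasto-plastic models with locally Lipschitz drift are obtained without their local smoothness assumption.

## 1 Introduction

The purpose of this note is to give a short, self-contained proof of the criterion for exponential mixing established by Mertz, Nersesyan, and Rissel [12]. The criterion deduces the long-time behavior of a random dynamical system (RDS) from controllability properties of the deterministic system in which the noise is regarded as a control. It asks for differentiability only near one point, and therefore applies to constrained dynamics such as differential inclusions. We prove it with the same hypotheses and the same conclusion. Our central estimate involves no derivatives, which also allows us to weaken the assumptions in the motivating application.

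### 1.1 Review on stochastic elasto-plastic models

An elasto-plastic oscillator responds elastically until its restoring force reaches a threshold, and then deforms permanently. Bensoussan and Turi described such oscillators under white noise by stochastic variational inequalities [2] and proved the existence and uniqueness of an invariant measure [3]. Exponential mixing, for white and for decomposable noise, was shown in [12] for dissipative, locally Lipschitz drifts that are infinitely differentiable near an interior point.

### 1.2 Review on controllability methods

Solid controllability goes back to Agrachev and Sarychev [1]. Shirikyan [17] showed that, together with approximate controllability to a point, it yields exponential mixing for smooth RDS with decomposable noise on compact manifolds. The criterion of [12] extends this to constrained systems with unbounded state space; see [13] for a recent application. Its proof combines Sard's theorem, a theorem from [16] on images of decomposable measures, a maximal coupling, and exponential moment bounds for hitting and coupling times.

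The shortest earlier argument of this kind that we know is due to Raquépas [15], who treats a class of diffusions. He replaces the coupling and the hitting times by Harris' theorem, in the form given by Hairer and Mattingly [10]. The measure transformation step remains [15, Proposition 3.7]. There, the noise space is split into three factors, the implicit function theorem is used to solve for one of them, and a change of variables produces a density whose dependence on the parameters must be controlled. The corresponding step in [11] also rests on the implicit function theorem. For locally Lipschitz models with finite-dimensional noise, a related theory based on Clarke derivatives is developed in [9].

### 1.3 Overview of the manuscript

The criterion is stated as Theorem 2.1. Its difficulty lies in finding a common lower bound for the laws of $S(x;\eta)$, where $S$ is the one-step map, $\eta$ is the noise, and $x$ is near the distinguished point $p$. Let $d$ be the dimension of the state space. We add to the noise a control $h(v)$, indexed by a ball $D\subset\mathbb R^d$ and chosen so that, in a chart,

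$$v\mapsto S(x;h(v)+\zeta)$$

is Lipschitz and uniformly close to the identity for small $\zeta$. Three observations then give the lower bound:

- a continuous map close to the identity covers a smaller ball;
- a Lipschitz map can only cover a set $\Gamma$ if the preimage of $\Gamma$ has at least comparable volume;
- shifting the noise by $h(v)$ changes the probabilities of bounded sets by a bounded factor.

Fubini's theorem combines them in one line, namely (2.4) below. No nonlinear map is inverted, and no Jacobian or image density is computed.

The other ingredients are known, and we include their short proofs. The use of Sard's theorem is taken from [12, 17], and the passage from a local lower bound to one on compact sets from [15, 17]. The final contraction is that of Hairer and Mattingly [10], in the two-inequality form of Cañizo and Mischler [6, Section 3]. The first observation above is a classical consequence of Brouwer's theorem, used in [15, 17] for the different purpose of verifying solid controllability. Studying the law of a functional along admissible shifts is also an old idea; see [7]. What we contribute is the argument (2.4) and the resulting removal of the measure transformation step.

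To state the application, let $g$ be the function equal to $0$ on $[-1,1]$ and to $+\infty$ elsewhere, and let $\partial g$ be its subdifferential. On $\mathbb R\times[-1,1]$, consider

$$\dot y=f(y,z)+\zeta,\qquad y\in\dot z+\partial g(z), \tag{1.1}$$

where $f$ satisfies, for some $\alpha,C_f>0$ and all $(y,z)$,

$$yf(y,z)\le-\alpha y^2+C_f. \tag{1.2}$$

**Theorem.** *Let $f$ be locally Lipschitz and satisfy (1.2), and let $\zeta$ be white noise. Then (1.1) has exactly one stationary measure, and this measure is exponentially mixing in total variation.*

This is the theorem from the introduction of [12], without the assumption that $f$ is smooth near some point. The precise estimate is given in Theorem 3.3.

### Organization

Section 2 states and proves the abstract criterion. Section 3 treats (1.1) under decomposable noise and under white noise.

### Notations

Open balls in a metric space $X$ are written $B_X(a,R)$, and $\mathcal P(X)$ is the set of Borel probability measures. For a finite signed measure $\sigma$ and a function $V\ge1$, we put

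$$\langle f,\sigma\rangle=\int f\,d\sigma,\qquad \|\sigma\|_1=|\sigma|(X),\qquad \|\sigma\|_V=\langle V,|\sigma|\rangle .$$

The total variation distance on $\mathcal P(X)$ is $\|\mu_1-\mu_2\|_{\rm var}=\frac12\|\mu_1-\mu_2\|_1$. Lebesgue outer measure on $\mathbb R^d$ is denoted by $\operatorname{Leb}$.

Besides basic analysis and measure theory, Section 2 uses three textbook facts.

- *Sard's theorem* [14]. The critical values of a $C^\infty$ map between finite-dimensional manifolds form a null set.
- *Brouwer's theorem* [14]. A continuous map of a closed ball of $\mathbb R^d$ into itself has a fixed point.
- *The Lipschitz volume bound* [8, Chapter 2]. If $\Lambda\subset\mathbb R^d$ and $\varphi\colon\Lambda\to\mathbb R^d$ is $L$-Lipschitz, then $\operatorname{Leb}(\varphi(\Lambda))\le L^d\operatorname{Leb}(\Lambda)$.

## 2 Exponential mixing via controllability

We recall the four conditions of [12] in Section 2.1, state the criterion in Section 2.2, and prove it in Section 2.3.

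### 2.1 Abstract framework

Let $M$ be a connected smooth Riemannian manifold of dimension $d\ge1$, with or without boundary, that is complete for its distance $d_M$. Let $E$ be a separable Banach space and $S\colon M\times E\to M$ a continuous map. Independent random variables $\eta_k$ in $E$ with common law $\ell$ define the RDS

$$x_k=S(x_{k-1};\eta_k),\qquad k\ge1. \tag{2.1}$$

We write $S_n(x;\zeta_1,\dots,\zeta_n)$ for the state reached from $x$ with inputs $\zeta_1,\dots,\zeta_n$. The transition function is $P_k(x,\cdot)$, and $\mathfrak P_k$ and $\mathfrak P_k^*$ are the Markov operators on functions and on measures. A measure $\mu\in\mathcal P(M)$ is stationary if $\mathfrak P_1^*\mu=\mu$.

#### 2.1.1 Conditions

**Condition 1** (Lyapunov structure). Some continuous $V\colon M\to[1,\infty)$ with compact sublevel sets satisfies $\mathfrak P_1V\le qV+A$, where $q\in(0,1)$ and $A>0$.

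**Condition 2** (Approximate controllability). Some point $p\in M\setminus\partial M$ has the following property. For all $R,\delta>0$ there is $n=n(R,\delta)$ such that each $x\in\overline{B_M(p,R)}$ admits controls $\zeta_1,\dots,\zeta_n\in E$ with $S_n(x;\zeta_1,\dots,\zeta_n)\in B_M(p,\delta)$.

**Condition 3** (Solid controllability). For the same $p$, the following holds with some $\epsilon,\delta>0$, non-empty open balls $\widetilde B_M,\widehat B_M\subset M\setminus\partial M$ and $\widetilde B_E\subset E$, and a compact set $\mathcal K\subset\widetilde B_E$.

1. For $x\in\overline{B_M(p,\delta)}$, the map $S(x;\cdot)$ is Fréchet differentiable from $\widetilde B_E$ to $\widetilde B_M$, and it is $C^\infty$ when $x=p$. The derivative $D_\zeta S$ is continuous on $B_M(p,\delta)\times\widetilde B_E$.
2. If $\Phi\colon\mathcal K\to M$ is continuous and $d_M(\Phi(\zeta),S(p;\zeta))\le\epsilon$ on $\mathcal K$, then $\Phi(\mathcal K)\supset\widehat B_M$.

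**Condition 4** (Decomposability). There are finite-dimensional subspaces $F_1\subset F_2\subset\cdots$ of $E$, with closed complements $H_j$ and associated projections $\mathsf P_j\colon E\to F_j$, such that:

- (a) $\bigcup_jF_j$ is dense in $E$;
- (b) $\ell=\ell_j\otimes\ell_j'$, where $\ell_j$ and $\ell'_j$ are the projections of $\ell$ to $F_j$ and $H_j$;
- (c) each $\ell_j$ has a positive continuous Lebesgue density $\rho_j$;
- (d) $\mathsf P_j\zeta\to\zeta$ uniformly for $\zeta\in\mathcal K$.

### 2.2 Main result

**Theorem 2.1** ([12, Section 2.2]). *Suppose that Conditions 1–4 hold. Then (2.1) has exactly one stationary measure $\mu\in\mathcal P(M)$, and there are $C,\gamma>0$ such that*

$$\|\mathfrak P_k^*\lambda-\mu\|_{\rm var}\le Ce^{-\gamma k}\langle V,\lambda\rangle,\qquad k\ge0, \tag{2.2}$$

*for all $\lambda\in\mathcal P(M)$ with $\langle V,\lambda\rangle<\infty$.*

### 2.3 Proof of the main result

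We first extract two properties, (S) and (D), from Conditions 3 and 4. They give a lower bound for $P_1(x,\cdot)$ near $p$, which Conditions 1 and 2 turn into a contraction.

#### 2.3.1 Shifts of the noise and a disc of controls

**Lemma 2.2.** *Parts (a)–(c) of Condition 4 imply the following property.*

> **(S)** *The increasing finite-dimensional subspaces $F_j$ have dense union, and for all $j$ and $R>0$ there is $c>0$ such that $\ell(\Lambda+a)\ge c\,\ell(\Lambda)$ for all Borel sets $\Lambda\subset B_E(0,R)$ and all $a\in F_j\cap B_E(0,R)$.*

*Moreover, (S) implies that every open ball of $E$ has positive measure.*

*Proof.* By (b) and (c),

$$\ell(\Lambda+a)=\int_{H_j}\int_{F_j}\mathbb I_\Lambda(u+w)\,\rho_j(u+a)\,du\,\ell_j'(dw).$$

When $u+w\in\Lambda$, both $u=\mathsf P_j(u+w)$ and $a$ lie in a compact subset of $F_j$ depending only on $j$ and $R$. There, $\rho_j(u+a)\ge c\rho_j(u)$ for some $c>0$, which gives (S).

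If an open ball $B$ were null, then by (S) so would be each $B-a$ with $a\in\bigcup_jF_j$. Countably many of these balls cover $E$, a contradiction. ∎

**Lemma 2.3.** *Conditions 3 and 4 imply the following property.*

> **(D)** *There are an open set $O\subset M\setminus\partial M$, identified by a chart with a neighborhood of a ball $D=\{v\in\mathbb R^d:|v|\le r\}$, $r>0$, a continuous map $h$ from $D$ to some $F_j$, and numbers $\widehat\delta,L>0$ such that, for all $x\in B_M(p,\widehat\delta)$ and $\zeta\in B_E(0,\widehat\delta)$,*
> $$\varphi_{x,\zeta}(v):=S(x;h(v)+\zeta)$$
> *is an $L$-Lipschitz map $D\to O$ with $|\varphi_{x,\zeta}(v)-v|\le r/2$ on $D$. Distances in $O$ are Euclidean distances in the chart.*

*Proof.* **Step 1. A regular control.** By (d) and the compactness of $\mathcal K$, for large $j$ we have $\mathsf P_j\mathcal K\subset\widetilde B_E$, and $\Phi=S(p;\mathsf P_j\,\cdot)$ is within $\epsilon$ of $S(p;\cdot)$ on $\mathcal K$. Hence the smooth map $S(p;\cdot)$, restricted to $F_j\cap\widetilde B_E$, covers $\widehat B_M$. By Sard's theorem, this restriction has a surjective derivative at some point $\widehat\zeta$.

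Take a chart $O\subset M\setminus\partial M$ centered at $S(p;\widehat\zeta)$, and a linear right inverse $J\colon\mathbb R^d\to F_j$ of that derivative. Then $h(v):=\widehat\zeta+Jv$ satisfies $S(p;h(v))=v+o(|v|)$.

**Step 2. Choice of the radii.** By continuity, there is $s>0$ such that on $B_M(p,s)\times B_E(\widehat\zeta,2s)$ the map $S$ takes values in $O$ and $D_\zeta S$ is bounded. So $S(x;\cdot)$ is Lipschitz there, uniformly in $x$. Fix $r$ so small that $D\subset O$ and

$$\|Jv\|_E\le s,\qquad |S(p;h(v))-v|\le r/4\qquad\text{for } v\in D.$$

Since $D$ is compact, a small enough $\widehat\delta\le s$ ensures $|\varphi_{x,\zeta}-\varphi_{p,0}|\le r/4$ on $D$ for all $x,\zeta$ as in (D). ∎

#### 2.3.2 Transition function near $p$

**Lemma 2.4.** *If (S) and (D) hold, there is a non-zero measure $\nu$ on $M$ with $P_1(x,\cdot)\ge\nu$ for all $x\in B_M(p,\widehat\delta)$.*

*Proof.* Fix such an $x$ and a Borel set $\Gamma\subset\frac12D$, and let $\zeta\in U:=B_E(0,\widehat\delta)$. For $y\in\Gamma$, the map $v\mapsto y+v-\varphi_{x,\zeta}(v)$ sends $D$ into itself. By Brouwer's theorem it has a fixed point, which solves $\varphi_{x,\zeta}(v)=y$. Thus $\varphi_{x,\zeta}$ maps $\varphi_{x,\zeta}^{-1}(\Gamma)$ onto $\Gamma$, and so

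$$\operatorname{Leb}\big(\varphi_{x,\zeta}^{-1}(\Gamma)\big)\ge L^{-d}\operatorname{Leb}(\Gamma). \tag{2.3}$$

For $v\in D$, put $\Lambda_v=\{\zeta\in U:\varphi_{x,\zeta}(v)\in\Gamma\}$. The map $S(x;\cdot)$ sends $\Lambda_v+h(v)$ into $\Gamma$. As $U$ and $h(D)$ are bounded, (S) gives $P_1(x,\Gamma)\ge c\,\ell(\Lambda_v)$, with $c>0$ independent of $x$, $v$, and $\Gamma$. Integrating over $v$, and using Fubini's theorem and (2.3), we find

$$\operatorname{Leb}(D)\,P_1(x,\Gamma)\ge c\int_D\ell(\Lambda_v)\,dv=c\int_U\operatorname{Leb}\big(\varphi_{x,\zeta}^{-1}(\Gamma)\big)\,\ell(d\zeta)\ge\frac{c\,\ell(U)}{L^d}\operatorname{Leb}(\Gamma). \tag{2.4}$$

Since $\ell(U)>0$, we may take for $\nu$ a positive multiple of Lebesgue measure on $\frac12D$. ∎

#### 2.3.3 Completion of the proof

In view of Lemmas 2.2 and 2.3, it remains to prove the following.

**Proposition 2.5.** *The conclusion of Theorem 2.1 holds under Conditions 1 and 2 and the properties (S) and (D).*

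*Proof.* Put $K=A/(1-q)$ and $R=8K/(1-q)$. Iterating Condition 1 gives

$$\mathfrak P_kV\le q^kV+K,\qquad k\ge1. \tag{2.5}$$

In particular $\inf V\le K$, so the compact set $\{V\le R\}$ is not empty.

**Step 1. A lower bound on $\{V\le R\}$.** By Condition 2, there is $n$ such that, for each $x\in\{V\le R\}$, the controls in $E^n$ that steer $x$ into $B_M(p,\widehat\delta)$ form a non-empty open set. This set has positive measure by Lemma 2.2. The function $x\mapsto P_n(x,B_M(p,\widehat\delta))$ is lower semicontinuous by Fatou's lemma, so it has a minimum $\theta>0$ on $\{V\le R\}$. With $m=n+1$, Lemma 2.4 yields

$$P_m(x,\cdot)\ge\theta\nu\qquad\text{whenever } V(x)\le R.$$

**Step 2. Contraction.** Let $\varkappa=\theta\nu(M)\in(0,1]$. The norm $\|P_m(x,\cdot)-\theta\nu\|_1$ equals $1-\varkappa$ if $V(x)\le R$, and never exceeds $1+\varkappa$. Hence it is at most $1-\varkappa+2\varkappa V(x)/R$ for every $x$.

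If $\sigma(M)=0$ and $\|\sigma\|_V<\infty$, then $\mathfrak P_m^*\sigma=\int(P_m(x,\cdot)-\theta\nu)\,\sigma(dx)$. This identity and (2.5) give, respectively,

$$\|\mathfrak P_m^*\sigma\|_1\le(1-\varkappa)\|\sigma\|_1+\frac{2\varkappa}R\|\sigma\|_V,\qquad \|\mathfrak P_m^*\sigma\|_V\le K\|\sigma\|_1+q\|\sigma\|_V.$$

Set $b=\varkappa/(2K)$ and $\|\sigma\|_*=\|\sigma\|_1+b\|\sigma\|_V$. Since $2\varkappa/R=b(1-q)/2$, we obtain

$$\|\mathfrak P_m^*\sigma\|_*\le\vartheta\|\sigma\|_*,\qquad \vartheta:=\max\Big\{1-\frac\varkappa2,\frac{1+q}2\Big\}<1.$$

**Step 3. Conclusion.** The set $\mathcal P_V=\{\lambda\in\mathcal P(M):\langle V,\lambda\rangle<\infty\}$ is complete for $\|\cdot\|_*$, and each $\mathfrak P_k^*$ preserves it by (2.5). So $\mathfrak P_m^*$ has a unique fixed point $\mu\in\mathcal P_V$. As $\mathfrak P_1^*\mu$ is also such a fixed point, $\mu$ is stationary.

Markov operators do not increase $\|\cdot\|_1$. Thus, for $\lambda\in\mathcal P_V$,

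$$\|\mathfrak P_k^*\lambda-\mu\|_1\le\vartheta^{\lfloor k/m\rfloor}\|\lambda-\mu\|_*\le\vartheta^{\lfloor k/m\rfloor}\big(2+b+b\langle V,\mu\rangle\big)\langle V,\lambda\rangle,$$

which is (2.2). In particular, $P_k(x,\Gamma)\to\mu(\Gamma)$ for every $x$ and every Borel set $\Gamma$. If $\mu'\in\mathcal P(M)$ is stationary, dominated convergence gives $\mu'(\Gamma)=\int P_k(x,\Gamma)\,\mu'(dx)\to\mu(\Gamma)$, so $\mu'=\mu$. ∎

This completes the proof of Theorem 2.1.

## 3 Elasto-plastic models under random forces

Property (D) mentions no derivatives, and the map $h$ in it need not be affine. We verify it directly for (1.1) and apply Proposition 2.5.

### 3.1 The model

Let $M=\mathbb R\times[-1,1]$, $p=(0,0)$, and $V(y,z)=1+y^2$. Fix any $T>0$, and let $C_0$ be the space of continuous functions on $[0,T]$ that vanish at $0$, with the uniform norm.

**Assumption 3.1.** The function $f\colon M\to\mathbb R$ is locally Lipschitz and satisfies (1.2).

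We use the following standard fact [5, Chapter III]. For continuous $y$ and $z_0\in[-1,1]$, the inclusion $y\in\dot z+\partial g(z)$ has a unique absolutely continuous solution $z\colon[0,T]\to[-1,1]$ with $z(0)=z_0$, and any two such solutions satisfy

$$|z(t)-\tilde z(t)|\le|z_0-\tilde z_0|+\int_0^t|y-\tilde y|\,ds. \tag{3.1}$$

For a force $\zeta=\dot w$ with $w\in C_0$, the first equation of (1.1) means

$$y(t)=y_0+\int_0^tf(y,z)\,ds+w(t).$$

By (3.1), Picard iteration gives a unique local solution $x=(y,z)$. Whenever $|y-w|>\sqrt{C_f/\alpha}+\|w\|_\infty$, the functions $y$ and $y-w$ have the same sign, while $\frac{d}{dt}(y-w)=f(y,z)$ has the opposite sign by (1.2). Therefore

$$\|y\|_\infty\le|y_0|+\sqrt{C_f/\alpha}+2\|w\|_\infty, \tag{3.2}$$

and the solution is global. By (3.1), (3.2), and Grönwall's inequality, $(x_0,w)\mapsto x(T)$ is Lipschitz on bounded subsets of $M\times C_0$.

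We consider two noise spaces: $E=L^2(0,T)$ with force $\zeta=\eta$, and $E=C_0$ with force $\zeta=\dot\eta$. In both cases, $S(x_0;\eta):=x(T)$ is Lipschitz on bounded sets. Also, every continuous force corresponds to an element of $E$, which depends continuously on it.

### 3.2 Decomposable noise

Let $E=L^2(0,T)$, and let $\zeta(t)=\eta_k(t-(k-1)T)$ for $(k-1)T\le t<kT$, where the $\eta_k$ are i.i.d. in $E$.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds, that $\mathbb E\|\eta_1\|_E^2<\infty$, and that the law of $\eta_1$ satisfies parts (a)–(c) of Condition 4. Then the chain $x_k=x(kT)$ has exactly one stationary measure, and (2.2) holds.*

*Proof.* By (1.2) and Young's inequality, $\frac d{dt}y^2\le-\alpha y^2+2C_f+\zeta^2/\alpha$. Hence

$$\mathbb E\,y(T)^2\le e^{-\alpha T}y_0^2+\alpha^{-1}\big(2C_f+\mathbb E\|\eta_1\|_E^2\big),$$

which gives Condition 1. Lemma 2.2 gives (S), while Propositions 3.4 and 3.5 below give Condition 2 and (D). Now apply Proposition 2.5. ∎

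### 3.3 White noise

Let $\zeta=\dot\beta$ for a standard Brownian motion $\beta$, and let $\mathfrak P_t^*$, $t\ge0$, denote the Markov semigroup of (1.1).

**Theorem 3.3.** *Under Assumption 3.1, exactly one $\mu\in\mathcal P(M)$ satisfies $\mathfrak P_t^*\mu=\mu$ for all $t\ge0$. There are $C,\gamma>0$ such that*

$$\|\mathfrak P_t^*\lambda-\mu\|_{\rm var}\le Ce^{-\gamma t}\langle V,\lambda\rangle,\qquad t\ge0,$$

*for all $\lambda\in\mathcal P(M)$ with $\langle V,\lambda\rangle<\infty$.*

*Proof.* **Step 1. Discrete time.** Take $T=1$ and $E=C_0$, so that $\ell$ is Wiener measure. Apply Itô's formula to $e^{2\alpha t}y^2$. The stochastic integral is a martingale by (3.2), so (1.2) yields

$$\mathbb E\,y(1)^2\le e^{-2\alpha}y_0^2+\frac{2C_f+1}{2\alpha}.$$

This gives Condition 1.

Let $F_j$ consist of the polynomials of degree at most $j$ that vanish at $0$. Their union is dense in $C_0$. For $a\in F_j$, the Cameron–Martin formula [4, Section 2.4], after an integration by parts, reads

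$$\ell(\Lambda+a)=\int_\Lambda\exp\Big(-\dot a(1)w(1)+\int_0^1\ddot a\,w\,dt-\frac12\int_0^1\dot a^2\,dt\Big)\,\ell(dw).$$

The exponent is bounded when $w\in C_0$ and $a\in F_j$ are bounded, so (S) holds. Propositions 3.4 and 3.5 give Condition 2 and (D). By Proposition 2.5, $\mathfrak P_1^*$ has a unique fixed point $\mu\in\mathcal P(M)$, and the estimate holds at integer times.

**Step 2. Continuous time.** Each $\mathfrak P_t^*\mu$ is fixed by $\mathfrak P_1^*$, and therefore equals $\mu$. Consequently, $\|\mathfrak P_t^*\lambda-\mu\|_{\rm var}$ is non-increasing in $t$. The estimate thus extends to all $t\ge0$, with $Ce^\gamma$ in place of $C$. ∎

### 3.4 Controllability of the deterministic system

Let $E$ be either of the two noise spaces. Both results below use the fact that the component $y$ can be prescribed. Given $y\in C^1([0,T])$, solve the inclusion for $z$. Then $(y,z)$ solves (1.1) with the continuous force $\dot y-f(y,z)$.

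**Proposition 3.4.** *Under Assumption 3.1, every $x_0\in M$ admits $\eta\in E$ with $S(x_0;\eta)=p$. Hence Condition 2 holds with $n=1$.*

*Proof.* For $s\in\mathbb R$, prescribe $y_s(t)=(T-t)(y_0/T+st)$, so that $y_s(0)=y_0$ and $y_s(T)=0$. Let $z_s$ be the corresponding solution of the inclusion starting from $z_0$. By (3.1), $z_s(T)$ is continuous in $s$.

For large $s$, the function $y_s$ is non-negative on $[T/2,T]$, and its integral over this interval is at least $2$. There we have

$$z_s(t)=\min\Big\{1,\;z_s(T/2)+\int_{T/2}^ty_s(\tau)\,d\tau\Big\},$$

because the right-hand side solves the inclusion. So $z_s(T)=1$. Symmetrically, $z_s(T)=-1$ for large negative $s$. By the intermediate value theorem, $z_s(T)=0$ for some $s$. ∎

**Proposition 3.5.** *Under Assumption 3.1, property (D) holds for any increasing sequence of finite-dimensional subspaces $F_j\subset E$ with dense union.*

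*Proof.* **Step 1. Exact controls.** Take $O=\mathbb R\times(-1,1)$ with the identity chart. For $v\in\mathbb R^2$, let $z_v$ be the polynomial of degree at most three with

$$(\dot z_v,z_v)(0)=(0,0),\qquad(\dot z_v,z_v)(T)=v.$$

It depends linearly on $v$, so there is $r\in(0,1/2)$ such that $|z_v|<1$ on $[0,T]$ for all $v\in D=\{|v|\le r\}$. Then $(\dot z_v,z_v)$ solves (1.1) with the force $\ddot z_v-f(\dot z_v,z_v)$. This defines a continuous map $h_0\colon D\to E$ with $S(p;h_0(v))=v$.

As $S$ is Lipschitz on bounded sets, there is $\widehat\delta>0$ such that

$$|S(x;\eta)-v|\le r/2\qquad\text{if } v\in D,\quad |x-p|<\widehat\delta,\quad \|\eta-h_0(v)\|_E<2\widehat\delta. \tag{3.3}$$

**Step 2. Approximation.** The relatively open sets $\{v\in D:\|h_0(v)-a\|_E<\widehat\delta\}$, with $a\in\bigcup_jF_j$, cover $D$. Choose a finite subcover, given by points $a_1,\dots,a_N$ of a single $F_j$, and a subordinate smooth partition of unity $\psi_1,\dots,\psi_N$. The map $h=\sum_i\psi_ia_i\colon D\to F_j$ is Lipschitz, and $\|h(v)-h_0(v)\|_E<\widehat\delta$ on $D$.

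The maps $\varphi_{x,\zeta}$ in (D) therefore have a common Lipschitz constant. By (3.3), they satisfy $|\varphi_{x,\zeta}(v)-v|\le r/2$. Their values lie in $O$ because $3r/2<1$. ∎
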